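# Pairing on outcomes: near-optimal subgroup discovery under hidden bias, and the price of conventional matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Subgroup analyses of observational studies often begin by matching treated units to controls without looking at outcomes. We determine what this step costs when Fisher's sharp null is tested under Rosenbaum's sensitivity model, with treatment log-odds that are Lipschitz in a known covariate distance up to hidden bias. Our procedure pairs units with similar covariates and dissimilar outcomes, without looking at treatment. It controls the subgroup-level false discovery rate (FDR) in finite samples.

For every alternative with independent units and nondegenerate treatment probabilities, the pairing tailored to that alternative captures the information available to any valid test, up to a factor that depends only on the sensitivity model. Under overlap, it also determines up to logarithmic factors which subgroups can be discovered by FDR procedures that assume this model only in null subgroups. For i.i.d. units, we obtain a transport formula for the order of the optimal sample size.

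When effects are homogeneous within a subgroup, exact pair or full matching needs at most the square of that sample size, up to constants. For small Gaussian effects it needs the square on the logarithmic scale, however the matched data are analyzed. For logistic errors and few covariates, it is polynomially suboptimal near the design sensitivity. In both examples, a version of our procedure that needs no outcome model attains the optimal exponent.

## 1 Introduction

### 1.1 How large must a subgroup be?

How many people are needed to tell a treatment effect from hidden bias? The answer limits how finely a cohort can be divided in a search for effect modification. Gui, Small and Ren (2026) meet this limit in their study of the returns to college. Against a bias of $\Gamma=2.5$, they select all 25 subgroups of a coarse partition and none of the 68 subgroups of a finer one.

Part of such a limit can come from the matched design. Suppose a subgroup has 1000 graduates and 1000 nongraduates with identical covariates, whose outcomes are $\mathcal N(0.25,1)$ and $\mathcal N(0,1)$. A comparison of two people gives evidence beyond a bias of $\Gamma=3$ only if their outcomes differ by more than $(\log 3)/0.25\approx4.4$. About 2 of the 1000 conventional pairs meet this condition. Now sort all 2000 outcomes and pair the highest with the lowest, the second highest with the second lowest, and so on. About 29 pairs meet the condition, and a little over half of these contain exactly one graduate.

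We show that pairs of the second kind support exact inference, and that no method can do much better than a suitable pairing.

### 1.2 Subgroup discovery with controlled error

**Selection after matching.** Effect modification can reduce sensitivity to hidden bias (Hsu et al., 2013). Karmakar et al. (2018) control the FDR over subgroups by applying the Benjamini–Hochberg (BH) procedure to sensitivity p-values. Gui et al. (2026) use sequential screening with masked signs. Both methods take the matched sets as given.

**The masked rank.** To use several controls, Gui et al. reveal that the treated outcome has rank $r$ or $n+1-r$ in its set of $n$ units, and hide which of the two it is. This mask amounts to pairing the units by their outcomes. Our starting point is that such a pairing does not need a matched set around it. It can be formed in the unmatched cohort.

### 1.3 Obstacles to an optimality theory

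**Composite null.** Each unit has its own unknown treatment probability. A lower bound must exhibit one vector of probabilities that satisfies all the sensitivity constraints and imitates the alternative.

**Continuous covariates.** Without exact strata, comparisons overlap and differ in quality. It is not evident that disjoint pairs can retain the information in all of them.

**Many subgroups.** An FDR procedure can borrow strength across subgroups, so a lower bound for one test does not bound its power.

### 1.4 Our contributions

1. We give a selection procedure with finite-sample FDR control in which the subgroups and the pairs may depend arbitrarily on covariates and outcomes (Theorem 1).
2. We show that a maximum-weight matching characterizes the best power of any valid test against a given alternative with independent units, up to a factor depending only on the sensitivity model (Theorem 2). Theorem 3 is the counterpart for FDR procedures. Under overlap, its two bounds agree up to logarithmic factors. For a single stratum with a monotone likelihood ratio, outcome ranks suffice, at a further logarithmic cost.
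3. For i.i.d. units, we identify the optimal sample size up to constants (Theorem 4).
4. For effects that are homogeneous within a subgroup, we show that exact full matching costs at most a squaring of this sample size (Theorem 5). Small Gaussian effects attain the square on the logarithmic scale. For logistic errors, we find the exact order of the sample size near the design sensitivity in every covariate dimension (Theorem 6).

All results concern sharp null hypotheses and a known covariate distance. We make no claim about average effects, and we report no simulations. Further related work is in Appendix A, and the proofs are in Appendix B.

## 2 Problem setup

Unit $j$ of a cohort has covariates $x_j$, potential outcomes $t_j,c_j$, treatment $Z_j\in\{0,1\}$ and observed outcome $R_j=Z_jt_j+(1-Z_j)c_j$. Let $\mathcal F$ collect the covariates, potential outcomes and unmeasured confounders. Given $\mathcal F$, the $Z_j$ are independent with $\pi_j=\mathbb P(Z_j=1\mid\mathcal F)$.

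Fix $\Gamma=e^\gamma\ge1$ and a pseudometric $\rho$ on the covariates, with values in $[0,\Delta]\cup\{\infty\}$ for some $\Delta<\infty$. Put
$$\Gamma_{jk}=\Gamma e^{\rho(x_j,x_k)},\qquad \Lambda=1+\Gamma e^{\Delta}.$$
The *sensitivity model* holds in a set of units $g$ if
$$0<\pi_j<1\quad\text{and}\quad|\operatorname{logit}\pi_j-\operatorname{logit}\pi_k|\le\log\Gamma_{jk}\qquad\text{for all }j,k\in g.\tag{1}$$
Equivalently, $\operatorname{logit}\pi_j=\kappa(x_j)+\gamma u_j$, where $u_j\in[0,1]$ and $\kappa$ is 1-Lipschitz on the covariates in $g$. To obtain this form, take $\kappa(x)=\min_k\{\operatorname{logit}\pi_k+\rho(x,x_k)\}$. If $\rho$ is $0$ within strata and $\infty$ between them, (1) is the model of Rosenbaum (1987), and $\Lambda=1+\Gamma$.

**Inferential target.** The cohort is partitioned into $K$ subgroups of at least two units each. The partition may be any function of the covariates and outcomes $(x,R)$. Subgroup $g$ is *null* if $t_j=c_j$ for all $j\in g$. A selection $\mathcal S$ of subgroups is *valid* if
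$$\mathbb E\left[\frac{\#\{g\in\mathcal S:g\text{ is null}\}}{|\mathcal S|\vee1}\,\Big|\,\mathcal F\right]\le\alpha$$
whenever (1) holds in each null subgroup. As in the guarantees of Karmakar et al. and Gui et al., no bound on the bias is imposed in nonnull subgroups. A test based on one subgroup is *valid* if it has level $\alpha$ whenever that subgroup is null and satisfies (1). Tests and selections may be randomized. Throughout, $\alpha,\beta>0$ and $\alpha+\beta<1$.

**Alternatives.** We evaluate power under laws for which, given $(x,R)$, the $Z_j$ are independent with
$$q_j=\mathbb P(Z_j=1\mid x,R)\in(0,1),\qquad\theta_j=\operatorname{logit}q_j.$$
This conditional independence holds whenever the triples $(x_j,Z_j,R_j)$ are independent. It allows any pattern of effect modification. In Section 3, power is conditional on $(x,R)$.

## 3 Subgroup selection with outcome-based pairs

### 3.1 Construction of test statistics

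A *plan* for subgroup $g$ is a collection of disjoint ordered pairs $(j,k)$ in $g$ with $\Gamma_{jk}<\infty$, together with stakes $\lambda_{jk}\ge0$. It may be any function of $(x,R)$. The first unit of each pair is the one predicted to be treated. Define the sign $L_{jk}=Z_j-Z_k$ and the positive factor
$$f_{jk}=1+\frac{e^{\lambda_{jk}}-1}{1+\Gamma_{jk}e^{\lambda_{jk}}}\Big(\mathbf 1\{L_{jk}=1\}-\Gamma_{jk}\mathbf 1\{L_{jk}=-1\}\Big).\tag{2}$$
The statistic of a plan is the product of its factors. Given a *library* of $J_g$ plans chosen from $(x,R)$, let $E_g$ be the average of their statistics.

**Lemma 1.** *Condition on $\mathcal F$ and on the treatments of all units with $t_j\ne c_j$. If $g$ is null and satisfies (1), then $E_g$ has conditional expectation at most one.*

### 3.2 The subgroup selection procedure

We select subgroups by applying BH at level $\alpha$ to the values $1/E_g$. With $E_{(1)}\ge\dots\ge E_{(K)}$,
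$$\hat r=\max\{r:E_{(r)}\ge K/(\alpha r)\},\qquad\hat{\mathcal S}=\{g:E_g\ge K/(\alpha\hat r)\},\tag{3}$$
and $\hat{\mathcal S}=\varnothing$ if no such $r$ exists.

**The rank library.** The following library needs no outcome model. In a subgroup of $m$ units, choose

- integers $r,r'\ge1$ with $r+r'\le m$;
- a caliper $h$, equal to zero or to a finite distance between two of the units;
- a stake $\lambda_\nu=-2\log(1-2^{-\nu})$, where $1\le\nu\le\lceil\log_2m\rceil$.

Take a largest matching between the $r$ units with the highest outcomes and the $r'$ units with the lowest, using only pairs within distance $h$. Put the high unit first and give each pair the stake $\lambda_\nu$. Ties are broken by unit index. The library has at most $m^5$ plans and can be computed in polynomial time.

### 3.3 Finite-sample FDR control

**Theorem 1.** *For any partition and any libraries chosen from $(x,R)$, the selection (3) is valid.*

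Outcomes in a null subgroup do not depend on its treatment assignments. They can therefore be used in the design as if they were covariates.

### 3.4 Optimality among all valid procedures

For two units with $\theta_j\ge\theta_k$, define the symmetric quantities
$$\delta_{jk}=(\theta_j-\theta_k-\log\Gamma_{jk})_+,\qquad\omega_{jk}=q_j(1-q_k)\big(1-e^{-\delta_{jk}/2}\big)^2.$$
The excess $\delta_{jk}$ is the part of their log odds ratio that (1) cannot explain. Equivalently,
$$\omega_{jk}=\Big(\sqrt{q_j(1-q_k)}-\sqrt{\Gamma_{jk}\,q_k(1-q_j)}\Big)_+^2.\tag{4}$$

**Definition 1 (Matching information).** With maxima over all collections $\mathcal M$ of disjoint pairs in $g$, let
$$M_g=\max_{\mathcal M}\sum_{\{j,k\}\in\mathcal M}\omega_{jk},\qquad V_g=\max_{\mathcal M}\sum_{\{j,k\}\in\mathcal M}\delta_{jk}^2.$$

A plan is *justified* if $\theta_j-\theta_k-\log\Gamma_{jk}\ge\lambda_{jk}$ for each of its pairs. Its *yield* is $\sum q_j(1-q_k)(1-e^{-\lambda_{jk}/2})^2$. The *oracle plan* uses the positive-weight pairs of a matching that attains $M_g$, ordered so that $\theta_j>\theta_k$, with stakes $\delta_{jk}$. It is justified and has yield $M_g$. It is built from a specified alternative, but remains valid if that alternative is wrong.

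**Theorem 2.** *Fix a subgroup $g$, its covariates and outcomes, and an alternative $(q_j)$.*

1. *With the oracle plan, the valid test $\mathbf 1\{E_g\ge1/\alpha\}$ has type II error at most $\alpha^{-1/2}\exp\{-M_g/(4\Lambda)\}$.*
2. *Every valid test has power at most $(\sqrt\alpha+\sqrt{2M_g})^2$.*
3. *If all $\omega_{jk}\le1/2$, the type II error $\beta'$ of every valid test satisfies $\sqrt\alpha+\sqrt{\beta'}\ge4^{-M_g}$.*

Parts 2 and 3 cover stratification, weighting and every other valid use of the data. To see why disjoint pairs suffice, form pairs greedily, always removing the available pair of largest weight. Each violated constraint in (1) then involves a unit whose own pair is at least as heavy. Allow each unit to change its treatment probability at a cost equal to the weight of its pair. Every violation can now be repaired separately, and the triangle inequality implies that all can be repaired at once. The result is a null law close to the alternative.

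In a single stratum where $q_j$ increases with $R_j$, the greedy rule pairs rank $r$ with rank $m+1-r$. This is the mask of Gui et al., applied to the whole stratum.

**Theorem 3.** *Fix $(x,R)$ and an alternative $(q_j)$. Let $Y_g$ be the largest yield of a justified plan in the library of $g$, or zero if there is none.*

1. *With probability at least $1-\beta$, the selection (3) contains every $g$ with*
$$Y_g\ge2\Lambda\log\frac{K^3J_g}{\alpha\beta^2}.$$
2. *The oracle plan gives $Y_g=M_g$. If $g$ has $m$ units, $\rho$ vanishes on $g$, and $q_j$ is a nondecreasing function of $R_j$ on $g$, then the rank library gives*
$$Y_g\ge\frac{M_g-1}{16\lceil\log_2m\rceil}.$$
3. *For $0<\xi\le1/2$, let $\mathcal W=\{g:V_g\le\xi^2/(4\log(K/\xi))\}$. Every valid selection $\mathcal S$ satisfies*
$$\mathbb E\left[\frac{|\mathcal S\cap\mathcal W|}{|\mathcal S|\vee1}\right]\le\alpha e^{3\xi}+\xi.$$

Part 3 says that a valid procedure must treat the subgroups in $\mathcal W$ almost as if they were null. To compare it with part 1, suppose there is *overlap*, meaning that $q_0\le q_j\le1-q_0$ for some $q_0>0$. When $\delta_{jk}>0$,
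$$\omega_{jk}=\Gamma_{jk}q_k(1-q_j)(e^{\delta_{jk}/2}-1)^2\ge q_0^2\delta_{jk}^2/4,$$
so $V_g\le4M_g/q_0^2$. Thus $M_g\gtrsim\log K$ suffices for discovery, whereas subgroups with $M_g\ll1/\log K$ can form only about an $\alpha$ share of any valid selection.

### 3.5 Comparison with existing work

Gui et al. (2026) show that their magnitude statistic optimally orders the masked signs under a Gaussian model. That result holds the design and the mask fixed. Theorems 2 and 3 compare with every valid procedure and assume no parametric model.

Rosenbaum (2013, 2024) shows, for particular statistics, that additional controls and larger blocks improve design sensitivity and Bahadur efficiency. Rosenbaum (2025) conditions on the treated unit having the highest or lowest outcome in its block, which is the outermost pair of our construction. The benefit of extreme comparisons is therefore known. What we add is a finite-sample converse over all tests, for general covariates, and the resulting orders of sample size.

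## 4 Sample size and the price of conventional matching

### 4.1 The optimal sample size

Let a subgroup consist of $m$ i.i.d. units. Write $U=(x,R)$ and assume $q(U)=\mathbb P(Z=1\mid U)\in(0,1)$. Then (4) defines a symmetric kernel $\omega(u,u')$ with values in $[0,1]$. For $m\ge2$ and an independent copy $U'$ of $U$, set
$$T(m)=\binom m2\sup_\phi\ \mathbb E[\omega(U,U')\phi(U,U')].\tag{5}$$
The supremum is over symmetric measurable $\phi$ satisfying
$$0\le\phi\le1,\qquad\mathbb E\,\phi(u,U')\le\frac1{m-1}\quad\text{for all }u.$$
This is a transport problem with a capacity constraint. The first condition says that a comparison can be used only if the sample contains it. The second says that each unit is used at most once.

Let $m^*$ be the least $m$ at which some valid test has power at least $1-\beta$. The test may be tailored to the population. Let $m_0=\min\{m:T(m)\ge1\}$, with $\min\varnothing=\infty$.

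**Theorem 4.** *There are constants $c,C>0$, depending only on $\alpha$ and $\beta$, such that*
$$c\,m_0\le m^*\le C\Lambda\,m_0.$$
*The oracle plan attains the upper bound.*

### 4.2 Conventional matched sets

We now take the effect to be homogeneous within the subgroup. Let $F$ and $G$ be mutually absolutely continuous, with $\ell=dG/dF$. Suppose that
$$Z\mid x\sim\mathrm{Bern}(\pi(x)),\qquad R-\mu(x)\mid x,Z\ \sim\begin{cases}G,&Z=1,\\F,&Z=0,\end{cases}\tag{6}$$
where $\operatorname{logit}\pi$ is 1-Lipschitz for $\rho$. Then $\theta=\operatorname{logit}\pi(x)+\log\ell(R-\mu(x))$. For independent $Y\sim G$ and $Y'\sim F$, define
$$\delta_0=(\log\ell(Y)-\log\ell(Y')-\gamma)_+,\qquad b=\mathbb E\big(1-e^{-\delta_0/2}\big)^2.$$

A *full matching* (Rosenbaum, 1991a) consists of sets that each contain exactly one treated unit or exactly one control. Call that unit the *singleton*. This class includes pairs and all the designs of Gui et al.

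We give the conventional design the advantage of exact matches, even when a cohort would contain none. Each set has a common $x$ and a uniformly positioned singleton, and outcomes are drawn independently as in (6). The analysis must be valid under the usual within-set model. In that model, the singleton positions are independent across sets, and within each set their probabilities differ by a factor of at most $\Gamma$.

Let $m_{\rm match}$ be the least total number of units for which some full matching and some valid test have power at least $1-\beta$.

**Theorem 5.** *Assume (6) and $b>0$. With constants $c,C>0$ depending only on $\alpha$ and $\beta$:*

1. *$c/b\le m_{\rm match}\le C(1+\Gamma)/b$.*
2. *$m_{\rm match}\le C(1+\Gamma)(m^*)^2$.*
3. *Consider $K$ fixed, independent subgroups, each a full matching of at most $m$ units. Let $K_1\ge1$ of them follow the alternative above, and let the others be null and obey the within-set model. Suppose a procedure has FDR at most $\alpha$ whenever that model holds in the null subgroups. Then the expected fraction of the $K_1$ subgroups that it selects is at most $\alpha+m\,\mathbb P(\delta_0>0)$.*

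A full matching of $m$ units contains fewer than $m$ treated–control comparisons. The cohort can contain order $m^2$ of them. The difference matters when comparisons that exceed the bias bound are rare.

### 4.3 Gaussian and logistic errors

Let $x$ be uniform on $[0,1]^D$, and let $\rho(x,x')=\|x-x'\|_\infty^s$ with $0<s\le1$. The case $D=0$ is a single stratum. In (6), fix a bounded $\mu$ and a propensity score whose logit is $\tfrac12$-Lipschitz for $\rho$. Statements about $K$ subgroups refer to a fixed partition and to any one subgroup drawn from this model.

**Theorem 6.** *Under these assumptions, the following hold.*

1. *Let $F=\mathcal N(0,1)$ and $G=\mathcal N(\tau,1)$. For fixed $\Gamma>1$, as $\tau\downarrow0$,*
$$m^*=\exp\Big\{(1+o(1))\frac{\gamma^2}{8\tau^2}\Big\},\qquad m_{\rm match}=\exp\Big\{(1+o(1))\frac{\gamma^2}{4\tau^2}\Big\}.$$
*Among $K$ subgroups, (3) with the rank library selects this subgroup with probability at least $1-\beta$ at a size $(m^*)^{1+o(1)}\log(2K)$.*
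2. *Let $F$ be standard logistic, and let $G$ be its shift by a fixed $\tau>0$. For $\gamma=2\tau-\varepsilon$, as $\varepsilon\downarrow0$,*
$$m^*\asymp\varepsilon^{-\max\{3,\;2+D/(2s)\}},\qquad m_{\rm match}\asymp\varepsilon^{-4}.$$
*Among $K$ subgroups, (3) with the rank library selects this subgroup with probability at least $1-\beta$ at a size $O(m^*\log(K/\varepsilon))$.*

In the Gaussian case, fix $\zeta\in(0,1)$ and take fully matched subgroups of size at most $\exp\{(1-\zeta)\gamma^2/(4\tau^2)\}$. By Theorem 5(3), every FDR procedure covered there has power at most $\alpha+o(1)$, whatever $K$ is. A better mask or screening rule cannot remove the square.

In the logistic case, $e^{2\tau}$ is the largest attainable design sensitivity (Rosenbaum, 2004). When $D<4s$, inexact pairs formed from outcomes are polynomially more efficient than exact conventional matches. The exponent changes at $D=2s$. Below that point, the limiting resource is units with extreme outcomes. Above it, the limiting resource is close pairs of such units.

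## Appendix A. Additional related work

**Pairing by outcome.** Matched case-control studies pair units by outcome and examine exposure. Rosenbaum (1991b) gives their sensitivity analysis, and Lemma 1 rests on the same reasoning. Small et al. (2013) show that a narrow case definition can increase design sensitivity. Risch and Zhang (1995) use extremely discordant pairs in genetics. Rank-based competition with several negative controls appears in Emery et al. (2020).

**Choice of statistic.** Rosenbaum and Krieger (1990) treat unmatched two-sample tests. Howard and Pimentel (2021) scan over the pairs with the largest differences, an idea that the rank library also uses. Fogarty (2025) modifies statistics for sets with multiple controls. At $\Gamma=1$, our problem is related to conditional independence testing under smoothness (Neykov et al., 2021).

**Proof techniques.** Bounding the distance to a constraint set by a matching of violated pairs is a standard idea in property testing (Fischer et al., 2002; Berman et al., 2014). We combine it with the extension formula of McShane (1934) and the affinity bound of Le Cam (1973). The FDR lower bounds exploit the nonidentifiability of mixtures discussed by Genovese and Wasserman (2004). Transport problems with capacity constraints are studied by Korman and McCann (2015).

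## Appendix B. Technical proofs

### B.1 Proofs of Lemma 1 and Theorem 1

The conditioning in Lemma 1 fixes $R$, and hence the partition and the libraries. The treatments of units with $t_j=c_j$ remain independent with probabilities $\pi_j$. For a pair in a null subgroup, (1) gives
$$\mathbb P(L_{jk}=1)=\pi_j(1-\pi_k)\le\Gamma_{jk}\pi_k(1-\pi_j)=\Gamma_{jk}\mathbb P(L_{jk}=-1).$$
Thus $\mathbb Ef_{jk}\le1$. The factors of a plan are positive and independent, so $\mathbb EE_g\le1$.

Wang and Ramdas (2022) prove that (3) has FDR at most $\alpha$ for any nonnegative statistics whose null expectations are at most one. Apply this result conditionally and average. ∎

### B.2 Three auxiliary lemmas

**Lemma 2.** *Let $f$ be the factor (2), with sign $L$, bias bound $\Gamma'\ge1$ and stake $\lambda$. If $a=\mathbb P(L=1)\ge\Gamma'e^\lambda\mathbb P(L=-1)$, then*
$$\mathbb Ef^{-1/2}\le1-\frac{a(1-e^{-\lambda/2})^2}{4(1+\Gamma')}.$$

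*Proof.* Put $p=\Gamma'/(1+\Gamma')$ and $r=\Gamma'e^\lambda/(1+\Gamma'e^\lambda)\ge1/2$. At $L=1,-1,0$, the factor equals $r/p$, $(1-r)/(1-p)$ and $1$, respectively. Since $r\ge p$ and $\mathbb P(L=1\mid L\ne0)\ge r$,
$$\mathbb E[f^{-1/2}\mid L\ne0]\le A:=\sqrt{rp}+\sqrt{(1-r)(1-p)}.$$
Moreover,
$$1-A\ge\frac{1-A^2}2=\frac{r(1-p)}2(1-e^{-\lambda/2})^2\ge\frac{(1-e^{-\lambda/2})^2}{4(1+\Gamma')}.$$
The claim follows from $\mathbb P(L\ne0)\ge a$. ∎

The statistic $E_g$ is at least $1/J_g$ times that of any one plan. Apply Lemma 2 to the independent factors of the best justified plan, and use Markov's inequality. For $z\ge1$, this gives
$$\mathbb P(E_g<z)\le\sqrt{zJ_g}\,\exp\{-Y_g/(4\Lambda)\}.\tag{7}$$

For laws on a finite set, define the affinity $A(P,Q)=\sum_z\sqrt{P(z)Q(z)}$. It is multiplicative over product laws.

**Lemma 3.** *If a test has size at most $\alpha$ under $Q$ and power $1-\beta'$ under $P$, then*
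$$\sqrt{1-\beta'}\le\sqrt\alpha+\sqrt{1-A(P,Q)^2},\qquad A(P,Q)\le\sqrt\alpha+\sqrt{\beta'}.$$

*Proof.* Write the power as $\sin^2u$ and the size as $\sin^2v$, with $u,v\in[0,\pi/2]$. Cauchy–Schwarz gives
$$A(P,Q)\le\sin u\sin v+\cos u\cos v=\cos(u-v),$$
which implies the second claim. The first is immediate if $u\le v$. Otherwise it follows from $\sin u\le\sin v+\sin(u-v)$. ∎

**Lemma 4.** *Let $I_j$, $j\in g$, be closed intervals with $\theta_j\in I_j$. Suppose that, whenever $\theta_j-\theta_k>\log\Gamma_{jk}$, either $\theta_k+\log\Gamma_{jk}\in I_j$ or $\theta_j-\log\Gamma_{jk}\in I_k$. Then there are $\eta_j\in I_j$ with $|\eta_j-\eta_k|\le\log\Gamma_{jk}$ for all $j,k$.*

*Proof.* Intersect each interval with $[\min\theta,\max\theta]$. This preserves the hypothesis and lets us write $I_j=[a_j,b_j]$ with finite endpoints. Put $d_{jj}=0$, and $d_{jk}=\log\Gamma_{jk}$ for $j\ne k$. Then $d$ satisfies the triangle inequality.

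We have $a_j\le b_k+d_{jk}$ for all $j,k$. This follows from the hypothesis if $\theta_j-\theta_k>d_{jk}$, and from $\theta_j\in I_j$ and $\theta_k\in I_k$ otherwise. Hence $\eta_j=\min_k(b_k+d_{jk})$ lies in $[a_j,b_j]$. The triangle inequality gives $\eta_j\le\eta_k+d_{jk}$. ∎

### B.3 Proof of Theorem 2

Part 1 is (7) with $J_g=1$ and $z=1/\alpha$.

**Step 1: greedy matching.** Given symmetric weights $w_{jk}\ge0$, repeatedly remove a pair of largest weight. Let $y_j$ be the weight of the removed pair containing $j$, or zero if $j$ is left over. When the first of $j,k$ is removed, the pair $\{j,k\}$ is still available. Therefore
$$\max(y_j,y_k)\ge w_{jk}.\tag{8}$$
The sum $\sum_jy_j$ is twice the greedy weight. Summing (8) over an optimal matching shows that the greedy weight is at least half the maximum.

**Step 2: a nearby null law.** Take $w=\omega$. One minus the squared affinity of $\mathrm{Bern}(q)$ and $\mathrm{Bern}(p)$ is
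$$H(q,p)=\big(\sqrt{q(1-p)}-\sqrt{p(1-q)}\big)^2.$$
This increases as $p$ moves away from $q$. Hence $I_j=\{\operatorname{logit}p:H(q_j,p)\le y_j\}$ is a closed interval containing $\theta_j$.

Suppose $\theta_j-\theta_k>\log\Gamma_{jk}$. Let $p$ have logit $\theta_k+\log\Gamma_{jk}$, and let $p'$ have logit $\theta_j-\log\Gamma_{jk}$. Substitution and (4) give
$$H(q_j,p)=\frac{\omega_{jk}}{1-q_k+\Gamma_{jk}q_k},\qquad H(q_k,p')=\frac{\omega_{jk}}{q_j+\Gamma_{jk}(1-q_j)}.$$
Both are at most $\omega_{jk}$, so (8) verifies the hypothesis of Lemma 4. Let $Q$ be the product law with the resulting logits $\eta_j$. With $t_j=c_j=R_j$, it is a null law satisfying (1).

**Step 3: the testing bounds.** The alternative $P$ satisfies
$$A(P,Q)^2\ge\prod_j(1-y_j)\ge1-2M_g.$$
If all $y_j\le1/2$, then $1-y_j\ge4^{-y_j}$, so $A(P,Q)\ge4^{-M_g}$. Lemma 3 proves parts 2 and 3. ∎

### B.4 Proof of Theorem 3

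**Part 1.** Any subgroup with $E_g\ge K/\alpha$ is selected. By (7), each subgroup in the statement fails this condition with probability at most $\beta/K$. Take a union bound.

**Part 2.** No justified plan has yield above $M_g$, which proves the first claim. For the second, order the units by decreasing outcome. The weight (4) increases in $q_j$ and decreases in $q_k$, so the pairs $(i,m+1-i)$, $i\le m/2$, form a greedy matching. Write their weights as $a_iv_i^2$, where
$$a_i=q_i(1-q_{m+1-i}),\qquad v_i=1-e^{-\delta_{i,m+1-i}/2}.$$
The $v_i$ are nonincreasing, and $\sum_ia_iv_i^2\ge M_g/2$.

Put $\bar\nu=\lceil\log_2m\rceil$, and assume $M_g>1$, since otherwise there is nothing to prove. Pairs with $v_i<2^{-\bar\nu}$ contribute at most $1/(2m)$. Hence, for some $1\le\nu\le\bar\nu$, the pairs with $2^{-\nu}\le v_i<2^{1-\nu}$ contribute at least $(M_g-1)/(2\bar\nu)$. With $r=\#\{i:v_i\ge2^{-\nu}\}$, this gives
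$$4^{-\nu}\sum_{i\le r}a_i\ge\frac{M_g-1}{8\bar\nu}.$$

Consider the plan with $r'=r$, $h=0$ and stake $\lambda_\nu$. It matches all $r$ high units to all $r$ low units. It is justified, because each such pair has excess at least $\delta_{r,m+1-r}\ge\lambda_\nu$.

Either every high unit has $q_j\ge1/2$, or every low unit has $1-q_k\ge1/2$. Also, $\sum_{i\le r}a_i$ is at most both $\sum_{\rm high}q_j$ and $\sum_{\rm low}(1-q_k)$. In either case, the plan has $\sum q_j(1-q_k)\ge\frac12\sum_{i\le r}a_i$. Its yield is therefore at least $(M_g-1)/(16\bar\nu)$.

**Part 3, step 1: comparable likelihoods.** Let $P_g$ be the alternative law of the treatments in $g$. For $g\in\mathcal W$, use (8) with weights $\delta_{jk}^2$, and apply Lemma 4 to $I_j=[\theta_j-\sqrt{y_j},\theta_j+\sqrt{y_j}]$. We obtain a null law $Q_g$ whose logits satisfy
$$v:=\sum_{j\in g}(\eta_j-\theta_j)^2\le2V_g.$$
The log likelihood ratio $X_g=\log(dQ_g/dP_g)$ equals $\sum_j(\eta_j-\theta_j)Z_j$ plus a constant. If $v=0$ it vanishes, and (9) below is trivial.

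Otherwise, under either law, Hoeffding's lemma gives $\mathbb Ee^{t(X_g-\mathbb EX_g)}\le e^{t^2v/8}$. Each one-sided deviation of size $u$ thus has probability at most $e^{-2u^2/v}$. Since $\mathbb E_{P_g}e^{X_g}=\mathbb E_{Q_g}e^{-X_g}=1$, we also have $\mathbb E_{P_g}X_g\ge-v/8$ and $\mathbb E_{Q_g}X_g\le v/8$. The definition of $\mathcal W$ gives $v/8\le\xi/2$. Therefore
$$\max\{P_g(X_g<-\xi),\ Q_g(X_g>\xi)\}\le e^{-\xi^2/(2v)}\le\xi/K.\tag{9}$$

**Part 3, step 2: hiding nulls among the subgroups.** For $g\in\mathcal W$, define
$$\Pi_g=e^{-\xi}Q_g+(P_g-e^{-\xi}Q_g)_+=\max(P_g,e^{-\xi}Q_g).$$
By (9), its total mass is at most $1+\xi/K$. For $g\notin\mathcal W$, put $\Pi_g=P_g$. Draw the subgroups independently from the normalized $\Pi_g$, and label $g$ null when it comes from the component $e^{-\xi}Q_g$.

This law is a mixture of cohorts covered by the definition of validity. In a null subgroup, set $t_j=c_j=R_j$ and assign treatment by $Q_g$. In any other subgroup, condition on the drawn treatments, making them deterministic, and choose the missing potential outcomes so that $t_j>c_j$. All these cohorts have the same $(x,R)$, and hence the same partition.

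The product of the masses is at most $e^\xi$, and $\Pi_g\ge P_g$. Writing $P=\prod_gP_g$, validity gives
$$\alpha\ge e^{-\xi}\sum_{g\in\mathcal W}\mathbb E_P\left[\frac{\mathbf 1\{g\in\mathcal S\}}{|\mathcal S|\vee1}e^{-\xi+X_g}\right]\ge e^{-3\xi}\,\mathbb E_P\left[\frac{|\mathcal S\cap\mathcal W|}{|\mathcal S|\vee1}\mathbf 1\Big\{\min_{g\in\mathcal W}X_g\ge-\xi\Big\}\right].$$
By (9), the last event fails with probability at most $\xi$. ∎

### B.5 Proof of Theorem 4

**Lemma 5.** *Let $w$ be a symmetric measurable kernel with values in $[0,1]$. Let $M$ be the maximum matching weight on $m$ i.i.d. points, and define $T$ by (5) with $w$ in place of $\omega$. Then $T/8\le\mathbb EM\le T$. If $T>0$, then $\mathbb P(M<T/16)\le64/T$.*

*Proof.* Choose uniformly among the optimal matchings. Let $\phi(u,u')$ be the probability that points 1 and 2 are paired, given that their values are $u,u'$. By exchangeability, $(m-1)\mathbb E\phi(u,U')$ is the conditional probability that point 1 is matched. Thus $\phi$ is feasible, and $\mathbb EM=\binom m2\mathbb E[w\phi]\le T$.

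Conversely, take any feasible $\phi$. Given the points, activate each pair independently with probability $\phi/4$, and keep the active pairs that meet no other active pair. Given $U_1,U_2$ and that $\{1,2\}$ is active, the probability of a conflict is at most $2(m-2)/(4(m-1))\le1/2$. Hence $\mathbb EM\ge\binom m2\mathbb E[w\phi]/8$.

Let $M_{-j}$ be the maximum weight after deleting point $j$. The Efron–Stein inequality (Boucheron et al., 2013, Chapter 3) gives $\operatorname{Var}M\le\sum_j\mathbb E(M-M_{-j})^2$. Fix an optimal matching. Each difference $M-M_{-j}$ is nonnegative and at most the weight of the pair containing $j$, or zero if $j$ is unmatched. Since the weights are at most one, $\operatorname{Var}M\le2\mathbb EM$. Chebyshev's inequality gives $\mathbb P(M<\mathbb EM/2)\le8/\mathbb EM\le64/T$. ∎

For $m'\ge m$, multiplying a feasible $\phi$ by $(m-1)/(m'-1)$ shows that
$$T(m')\ge(m'/m)\,T(m).\tag{10}$$

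Apply Theorem 2(2) conditionally on $(x,R)$. By Minkowski's inequality and Lemma 5, every valid test has power at most $(\sqrt\alpha+\sqrt{2T(m)})^2$. With one unit, its power is at most $\alpha$. If $m^*$ is finite, it follows that
$$T(m^*)\ge c_0:=\tfrac12\big(\sqrt{1-\beta}-\sqrt\alpha\big)^2.\tag{11}$$
By (10), $m_0\le\lceil m^*/c_0\rceil\le2m^*/c_0$.

If $m_0$ is finite, take $m=nm_0$ for an integer $n\ge1$, so that $T(m)\ge n$. Lemma 5 and Theorem 2(1) bound the type II error of the oracle plan by
$$64/n+\alpha^{-1/2}e^{-n/(64\Lambda)}.$$
This is at most $\beta$ for some $n\le C\Lambda$. ∎

### B.6 Proof of Theorem 5

**Part 1, lower bound.** Write $p_F,p_G$ for densities with respect to a common measure. Integrating against that measure,
$$b=\iint\Big(\sqrt{p_G(y)p_F(y')}-\sqrt{\Gamma p_G(y')p_F(y)}\Big)_+^2.$$
This is unchanged when $F$ and $G$ are exchanged. It therefore suffices to treat a set with $n$ units, one of them treated.

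Let $\ell_j=\ell(R_j-\mu(x))$ and $S=\sum_j\ell_j$. The residuals have density $S/n$ with respect to $F^{\otimes n}$. Given them, the singleton has law $P(j)=\ell_j/S$. Define
$$\tilde\ell_j=\min(\ell_j,\Gamma\min_k\ell_k),\qquad Q(j)\propto\tilde\ell_j.\tag{12}$$
The law $Q$ obeys the within-set model. The quantity $1-A(P,Q)^2$ is the squared sine of the angle between the vectors $(\sqrt{\ell_j})$ and $(\sqrt{\tilde\ell_j})$. Hence
$$1-A(P,Q)^2\le\frac1S\sum_j\Big(\sqrt{\ell_j}-\sqrt{\tilde\ell_j}\Big)^2\le\frac1S\sum_{j\ne k}\big(\sqrt{\ell_j}-\sqrt{\Gamma\ell_k}\big)_+^2.$$
The expectation of the right side is $(n-1)b$.

Over independent sets, $1-\prod_iA_i^2\le\sum_i(1-A_i^2)$. Lemma 3 and Minkowski's inequality now bound the power of any full matching on $m$ units by $(\sqrt\alpha+\sqrt{mb})^2$. Thus $m_{\rm match}\ge2c_0/b$.

**Part 1, upper bound.** Use $I$ conventional pairs. Order each pair so that $\ell_j\ge\ell_k$, and use (2) with stake $(\log(\ell_j/\ell_k)-\gamma)_+$. The product of the factors has null expectation at most one. A zero stake gives $f=1$. For positive stakes, apply Lemma 2 given the outcomes. Averaging yields $\mathbb Ef^{-1/2}\le1-b/(4(1+\Gamma))$.

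Rejecting when the product reaches $1/\alpha$ therefore has type II error at most $\alpha^{-1/2}\exp\{-Ib/(4(1+\Gamma))\}$. Since $b\le1$, this proves the upper bound.

**Part 2.** For two cohort units, the Lipschitz condition on $\operatorname{logit}\pi$ gives
$$\theta_j-\theta_k-\log\Gamma_{jk}\le\log\ell_j-\log\ell_k-\gamma.$$
Also $q_j(1-q_k)=\mathbb E[Z_j(1-Z_k)\mid U_j,U_k]$. Given $Z_j=1$ and $Z_k=0$, the residuals have law $G\otimes F$. Summing over the two orientations gives
$$\mathbb E\omega\le2\,\mathbb P(Z=1)\,\mathbb P(Z=0)\,b\le b/2.$$
Thus $T(m)\le m^2b/4$. By (11), $1/b\le(m^*)^2/(4c_0)$. Combine this with part 1.

**Part 3.** Let $\mathcal A$ be the set of $K_1$ subgroups that follow the alternative. In each of their sets, use (12), with $1/\ell$ in place of $\ell$ if the singleton is a control. When the singleton is at position $j$, *flag* the set with probability $1-\tilde\ell_j/\ell_j$, independently across sets.

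Given the outcomes and no flag, the singleton has the null law $Q$. A flag requires a treated–control comparison whose likelihood ratios differ by a factor greater than $\Gamma$ in favor of the treated unit. A set of size $n$ is thus flagged with probability at most $(n-1)\mathbb P(\delta_0>0)$. If $B$ counts the subgroups containing a flag, then $\mathbb EB\le K_1m\,\mathbb P(\delta_0>0)$.

Relabel each unflagged subgroup of $\mathcal A$ as null, with $t_j=c_j=R_j$. Keep the original null subgroups. Realize the flagged subgroups as nonnull with deterministic treatments, as in B.4. The observed law is unchanged, and it is now a mixture of configurations in which the procedure controls the FDR. At most $B$ selections are nonnull, so
$$\alpha\ge\mathbb E\frac{(|\mathcal S|-B)_+}{|\mathcal S|\vee1}\ge\mathbb E\frac{(|\mathcal S\cap\mathcal A|-B)_+}{|\mathcal S\cap\mathcal A|\vee1}\ge\frac{\mathbb E|\mathcal S\cap\mathcal A|-\mathbb EB}{K_1}.\qquad∎$$

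### B.7 Proof of Theorem 6

Constants may depend on the fixed parameters, but not on $m$, $K$ or the parameter tending to zero.

**Step 1: counting extreme pairs.** Fix $y_-<y_+$ and $h,\lambda\in(0,1]$. Call a unit *high* if $R\ge y_+$ and *low* if $R\le y_-$. Suppose that:

- each of these events has probability at least $p$, given any $x$;
- $\ell(R-\mu(x))$ is at least one for high units and at most one for low units;
- $\theta_j-\theta_k-\log\Gamma_{jk}\ge\lambda$ for every high $j$ and low $k$ within distance $h$.

The second condition gives $q_j(1-q_k)\ge(\inf\pi)(1-\sup\pi)>0$ for such pairs.

Since $R$ has a continuous conditional law, we can shrink the two events so that each has conditional probability exactly $p$. Let $w$ indicate that one unit lies in each shrunken event and that their distance is at most $h$. A $\rho$-ball of radius $h$ has probability between $h^{D/s}$ and $2^Dh^{D/s}$. Hence
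$$\phi=w\cdot\min\big\{1,\ [(m-1)\,p\,2^Dh^{D/s}]^{-1}\big\}$$
is feasible in (5), and
$$\binom m2\mathbb E[w\phi]\ge n(m):=\min\big\{m(m-1)p^2h^{D/s},\ 2^{-D}mp\big\}.$$
Since $\omega\ge c\lambda^2w$, we obtain
$$T(m)\ge c\lambda^2n(m).\tag{13}$$

By Lemma 5 applied to $w$, with probability at least $1-64/n(m)$ there are at least $n(m)/16$ disjoint high–low pairs within the caliper. Choose $\nu$ with $\lambda/8<2^{-\nu}\le\lambda/4$. Then $\lambda_\nu\le4\cdot2^{-\nu}\le\lambda$, and this stake is in the rank library when $m\ge8/\lambda$.

Take $r,r'$ to be the numbers of high and low units, and take the largest library caliper not exceeding $h$. On the event above, this plan is justified and has yield at least $c\lambda^2n(m)$. By (7), the probability that the subgroup is not selected is at most
$$64/n(m)+\sqrt{Km^5/\alpha}\;e^{-c\lambda^2n(m)}.$$
This is at most $\beta$ whenever
$$\lambda^2n(m)\ge C\log(mK)\tag{14}$$
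for a sufficiently large $C$. Since $n(m)\le m$, (14) also ensures $m\ge8/\lambda$.

**Step 2: Gaussian errors.** Here $\log\ell(y)=\tau y-\tau^2/2$ and $Y-Y'\sim\mathcal N(\tau,2)$. For fixed $\zeta\in(0,1)$,
$$(1-e^{-\zeta/2})^2\,\mathbb P\Big(Y-Y'>\frac{\gamma+\zeta}\tau\Big)\le b\le\mathbb P(\delta_0>0)=\mathbb P\Big(Y-Y'>\frac\gamma\tau\Big).$$
Let $\tau\downarrow0$ and then $\zeta\downarrow0$. Both $\tau^2\log b$ and $\tau^2\log\mathbb P(\delta_0>0)$ tend to $-\gamma^2/4$. Theorem 5(1) gives the formula for $m_{\rm match}$, and Theorem 5(2) gives $\liminf\tau^2\log m^*\ge\gamma^2/8$.

For the upper bound, use Step 1 with
$$h=\lambda=\zeta,\qquad y_\pm=\pm\Big(\frac{\gamma+3\zeta}{2\tau}+\|\mu\|_\infty\Big).$$
A high–low pair within the caliper has $\theta_j-\theta_k\ge\gamma+2\zeta$ and $\log\Gamma_{jk}\le\gamma+\zeta$. For small $\tau$, all three conditions hold with
$$p=1-\Phi\Big(\frac{\gamma+3\zeta}{2\tau}+2\|\mu\|_\infty+\tau\Big)=\exp\Big\{-(1+o(1))\frac{(\gamma+3\zeta)^2}{8\tau^2}\Big\},$$
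where $\Phi$ is the standard normal distribution function.

Take $m=\lceil\tau^{-3}p^{-1}\log(2K)\rceil$. The left side of (14) is at least $c\tau^{-3}\log(2K)$, while $\log(mK)=O(\tau^{-2}+\log(2K))$. So (14) holds for small $\tau$, uniformly in $K$. Letting $\zeta\downarrow0$ proves the claim for the rank library. Taking $K=1$ gives the upper bound for $m^*$.

**Step 3: logistic errors.** Let $F$ and $G$ also denote the distribution functions. Direct calculation gives
$$a_+(y):=\tau-\log\ell(y)=2\log\{1+(e^\tau-1)(1-F(y))\},$$
$$a_-(y):=\tau+\log\ell(y)=2\log\{1+(e^\tau-1)G(y)\}.$$
For $v\in[0,1]$, we have $\tau v\le\log\{1+(e^\tau-1)v\}\le(e^\tau-1)v$. Also $e^{-\tau}\le\ell\le e^\tau$. Under either $F$ or $G$, it follows that $\mathbb P(a_\pm<u)\asymp u$ as $u\downarrow0$.

Now $\delta_0=(\varepsilon-a_+(Y)-a_-(Y'))_+$ is at most $\varepsilon$. It is positive with probability $O(\varepsilon^2)$, and at least $\varepsilon/2$ with probability of order $\varepsilon^2$. Therefore $b\asymp\varepsilon^4$, and Theorem 5 gives $m_{\rm match}\asymp\varepsilon^{-4}$.

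In the cohort, write $a_{\pm,j}=a_\pm(R_j-\mu(x_j))$. Since $\operatorname{logit}\pi$ is $\frac12$-Lipschitz,
$$\theta_j-\theta_k-\log\Gamma_{jk}\le\varepsilon-a_{+,j}-a_{-,k}-\rho(x_j,x_k)/2.$$
Thus $\omega\le\varepsilon^2/4$. Moreover, $\omega$ vanishes unless one unit has $a_+<\varepsilon$, the other has $a_-<\varepsilon$, and their distance is below $2\varepsilon$. The constraint $\phi\le1$ in (5) therefore gives $T(m)\le Cm^2\varepsilon^{4+D/s}$. The other constraint gives
$$T(m)\le\binom m2\cdot\frac{\varepsilon^2}4\cdot\frac{2\,\mathbb P(a_+<\varepsilon)}{m-1}\le Cm\varepsilon^3.$$

For the converse, use Step 1 with
$$h=\varepsilon/6,\qquad\lambda=\varepsilon/4,\qquad y_\pm=\pm\big(\log\{8(e^\tau-1)/\varepsilon\}+\|\mu\|_\infty\big).$$
High units have $a_+\le\varepsilon/4$ and low units have $a_-\le\varepsilon/4$. The excess of a high–low pair within the caliper is at least $\varepsilon/2-3h/2=\lambda$. For small $\varepsilon$, all three conditions hold with $p\asymp\varepsilon$. Together with (13), this proves
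$$T(m)\asymp\lambda^2n(m)\asymp\min\{m^2\varepsilon^{4+D/s},\ m\varepsilon^3\}.$$
Theorem 4 gives the stated order of $m^*$. Finally, $m=\lceil C'm^*\log(K/\varepsilon)\rceil$ satisfies (14) for a sufficiently large constant $C'$. ∎
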